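\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\TV}[1]{\bigl\lVert #1\bigr\rVert_{\mathrm{TV}}}
\newcommand{\cav}[1]{\bigl\langle #1\bigr\rangle^{-}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Local independence in mean-field spin glasses\\ by a chi-square computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the local independence theorem of Wee and Tatikonda, with two necessary amendments to its statement. The theorem concerns spin glasses whose cavity fields are Gaussian projections of a bounded vector with thin-shell and overlap concentration, under a normalization and an integrability condition on the spins. The proof evaluates one chi-square integral with two replicas, and needs no central limit theorem for the cavity fields. It also improves the error of the approximation through the mean cavity fields from $N^{-1/2+\epsilon}$ to $N^{-1}$, apart from the cost of decomposing the Hamiltonian. The amendments are that this cost is measured in total variation, and that the limiting Gaussian fields are coupled to the disorder. Examples show that the statement is false if either is omitted.
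\end{abstract}

\tableofcontents

\section{Introduction}

A spin system is called locally independent when the joint law of a fixed number of its spins approaches a product measure as the system grows. In a mean-field spin glass this is expected throughout the replica-symmetric phase, and the cavity method predicts the factors: each spin should behave as if it were alone in a Gaussian field.

Wee and Tatikonda (\cite{WT22} Theorem 2.1) formulated this prediction as a single theorem, designed to cover the Sherrington-Kirkpatrick (SK) and Gardner models with discrete or continuous spins. Their argument has two stages. A companion paper \cite{WT23} uses Stein's method to obtain a quenched central limit theorem for the cavity fields, valid for bounded Lipschitz test functions. The Gibbs marginal involves exponentials of these fields, so a truncation, tail estimates, and an optimization over two parameters are then required.

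This paper removes both stages. Exponentials are the only test functions that matter, and their Gaussian averages are explicit. A chi-square bound on the total variation distance reduces the theorem to three such averages.

\subsection{Main results}

Let $G_N^{(k)}$ be the marginal of a random Gibbs measure on its first $k$ spins, and let $\E$ denote the average over the disorder. Suppose that, up to a decomposition error $R_0$, spin $j\le k$ interacts with the other spins only through a field $\bm A_j\cdot\bm w$. Here the $\bm A_j$ are independent Gaussian vectors, and $\bm w$ is a bounded function of the remaining $N-k$ spins whose norm and overlap concentrate at rate $N^{-1/2}$. The goal is to bound
\begin{equation}\label{eq:goal}
\E\,\TV{G_N^{(k)}-\textstyle\bigotimes_{j\le k}\mathbb P_j}^{2p},\qquad p\ge1,
\end{equation}
for explicit random measures $\mathbb P_j$ on $\R$. We keep the normalization condition and the integrability constant $C$ of \cite{WT22}, both recalled in Section \ref{sec:general}. The results are as follows.

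\begin{itemize}
\item When $\mathbb P_j$ is built from the mean cavity field, Theorem \ref{thm:main} bounds \eqref{eq:goal} by $K(R_0+C/N)$. The rate in \cite{WT22} is $N^{-1/2+\epsilon}$, or $N^{-1/4+\epsilon/2}$ when the limiting overlap is zero.

\item When $\mathbb P_j$ is built from a standard Gaussian $z_j$, the bound is $K(R_0+C/\sqrt N)$. It improves to $K(R_0+C/N)$ if the limiting overlap stays away from zero. The rate in \cite{WT22} is $N^{-1/2+\epsilon}$.

\item The statement in \cite{WT22} has to be amended in two places, and the bounds above refer to the amended statement. First, $R_0$ must control the total variation distance, rather than each fixed event separately. This makes no difference when the spins take finitely many values. Second, the $z_j$ must be coupled to the vectors $\bm A_j$, rather than independent of all the disorder. Section \ref{sec:necessity} gives a counterexample to each unamended form.
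\end{itemize}

\subsection{Outline of the proof of Theorem \ref{thm:main}}

Take the classical SK model with $k=2$, and discard the coupling between $x_1$ and $x_2$. Let $\langle\cdot\rangle^-$ be the Gibbs average of the other $N-2$ spins, with inverse temperature $\beta^-$ and overlap concentrating at $q^-$. Put $\bm W=(x_3,\dots,x_N)/\sqrt{N-2}$ and $\bm m=\langle\bm W\rangle^-$. Apart from the external field, the weight of $(x_1,x_2)$ and its predicted value are
\[
U=\cav{e^{\bm\gamma\cdot\bm W}},\qquad V=e^{\bm\gamma\cdot\bm m+t(1-q^-)}.
\]
Here $t=(\beta^-)^2$ and $\bm\gamma=\beta^-(x_1\bm g_1+x_2\bm g_2)$, where $\bm g_j$ lists the couplings of $x_j$ to the other $N-2$ spins. The weight $V$ factorizes over $x_1$ and $x_2$.

By Cauchy-Schwarz, the squared total variation distance is controlled by $(U-V)^2/V=U^2/V-2U+V$. Since $V$ is a single exponential, each of the three terms can be averaged exactly over $\bm g_1,\bm g_2$. The result is
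\[
\cav{e^{t(\norm{\bm W^1+\bm W^2-\bm m}^2-1+q^-)}}-2e^{t}+e^{t(\norm{\bm m}^2+1-q^-)}.
\]
By overlap concentration, each exponent is within $O(N^{-1/2})$ of $t$ in $L^2$. In the expansion around $t$ the constant and linear terms cancel exactly, which leaves $O(1/N)$. The general case is the same computation.

\subsection{Related work}

\paragraph{Local independence and cavity fields.} For the classical SK model with $\beta<1/2$, local independence at rate $1/N$ is due to Talagrand (\cite{Tal10} Theorem 1.4.15). Central limit theorems for one SK cavity field were proved by Talagrand (\cite{Tal10} Theorem 1.7.11) and Chen \cite{Che13} by Gaussian interpolation, and by Chatterjee \cite{Cha10} by Stein's method. The first two obtain the rate $N^{-p}$ for $2p$-th moments, using higher moments of the overlap than are assumed here. The general framework and the approximating measures used below are those of \cite{WT22}.

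More recently, Mordecki, Rahman and S\'aenz \cite{MRS26}, building on S\'aenz and Sur \cite{SS26}, compared a Gibbs marginal with its cavity prediction directly at the level of densities. They use Hellinger estimates and a coupling of the fields of many replicas. For one spin of the high-temperature SK model they bound the expected squared total variation distance by $O(N^{-1/8})$. We also compare densities, but the chi-square integral has a closed form, so two replicas are enough.

\paragraph{Second moment arguments.} The tools used here are classical. Two-replica computations for random projections appear in Diaconis and Freedman \cite{DF84} and, for densities, in Reeves \cite{Ree17}. Moment comparisons between a Gibbs average of a cavity field and its Gaussian prediction are a basic part of Talagrand's cavity method (\cite{Tal10} Sections 1.5--1.7). Evaluating the chi-square divergence of a mixture through two independent copies is the Ingster-Suslina method from hypothesis testing \cite{IS03}. Our handling of normalizing constants is an integrated form of \cite{Tal10} Lemma 1.7.14, and the scalar estimate \eqref{eq:eta} also occurs in \cite{WT23} Lemma 2.2. The contribution of this paper is to show that these tools suffice for the general theorem. Every step is proved below.

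\subsection{Organization and notation}

\paragraph{Organization.} Section \ref{sec:general} states the general theorem, Section \ref{sec:SK} applies it to the SK model, and Section \ref{sec:necessity} contains the two counterexamples. The proof of the theorem is in Appendix \ref{app:proof}, which can be read directly after Section \ref{sec:general}. The converse theorem of \cite{WT22} and its decompositions of the Gardner models are not revisited.

\paragraph{Notation.} The Euclidean norm is $\norm{\cdot}$, and $\norm{\mathbb P-\mathbb Q}_{\mathrm{TV}}=\sup_B|\mathbb P[B]-\mathbb Q[B]|$. Superscripts $1,2$ on a vector denote replicas, that is, independent samples from a Gibbs measure with the same disorder. Constants $K$ do not depend on $N$ and may differ between occurrences. Whenever a probability measure is defined up to proportionality, its normalizing constant is understood to be finite.

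\section{Local independence---general theorem}\label{sec:general}

As in \cite{WT22}, fix an integer $k\ge2$, and let $N>k$. Let $\mu$ be a $\sigma$-finite measure on $\R$. A Hamiltonian $-H_N$ is a random function on $\R^N$, with Gibbs measure $G_N(\ud\bm x)\propto e^{-H_N(\bm x)}\mu^{\otimes N}(\ud\bm x)$. Write $\bm y=(x_{k+1},\dots,x_N)$. The next two definitions are imposed only for this $k$, which is how they are used in the applications in \cite{WT22}.

\begin{definition}
A Hamiltonian $-H_{N,0}$, with Gibbs measure $G_{N,0}$, is \emph{decomposable} if
\begin{equation}\label{eq:decomp}
-H_{N,0}(\bm x)=-H^-_{N-k}(\bm y;\bm A^-)+\varrho\sum_{j\le k}x_j\,\bm A_j\cdot\bm w(\bm y;\bm A^-)+\sum_{j\le k}f_j(x_j;\bm h),
\end{equation}
where
\begin{itemize}
\item the parts $\bm A^-,\bm A_1,\dots,\bm A_k,\bm h$ of the disorder are independent;
\item $\bm w$ takes values in $\R^M$ for some $M=M(N)$, and $\bm A_j\sim\mathcal N(0,M^{-1}I_M)$;
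\item the number $\varrho>0$ may depend on $N$, while the random functions $f_j=f_j(\cdot\,;\bm h)$ do not.
\end{itemize}
The Gibbs average associated with $-H^-_{N-k}$ is denoted by $\langle\cdot\rangle^-$.
\end{definition}

\begin{definition}
Let $p\ge1$ be an integer. A Hamiltonian $-H_N$ is \emph{$R_0(N,p)$-decomposable} if, for some decomposable $-H_{N,0}$,
\begin{equation}\label{eq:R0}
\E\sup_{B\subseteq\R^k}\bigl(G_N^{(k)}[B]-G_{N,0}^{(k)}[B]\bigr)^{2p}\le R_0(N,p).
\end{equation}
It is \emph{setwise $R_0(N,p)$-decomposable} if this holds with the supremum outside the expectation.
\end{definition}

\begin{theorem}\label{thm:main}
Let $-H_N$ be $R_0(N,p)$-decomposable, with $-H_{N,0}$ as in \eqref{eq:decomp}. Assume that there are numbers $\Xi>\Upsilon\ge0$ and positive constants $K_0,K_1,D$ such that
\begin{enumerate}
\item[(H1)] $\E\cav{(M^{-1}\norm{\bm w}^2-\Xi)^2}\le K_1/M$ and $\E\cav{(M^{-1}\bm w^1\cdot\bm w^2-\Upsilon)^2}\le K_1/M$;
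\item[(H2)] for each $P\in\R$ and $j\le k$, almost surely,
\[
\int\exp\Bigl(Px+\tfrac12\varrho^2(\Xi-\Upsilon)x^2+f_j(x)\Bigr)\mu(\ud x)\ge1;
\]
\item[(H3)] $|w_i|\le D$ for all $i\le M$;
\item[(H4)] $N/K_0\le M\le K_0N$.
\end{enumerate}
For $\theta\in\R$ define the probability measure
\[
\mathbb P_{j,\theta}(\ud x)\propto\exp\Bigl(\varrho\theta x+\tfrac12\varrho^2(\Xi-\Upsilon)x^2+f_j(x)\Bigr)\mu(\ud x).
\]
For $0<\epsilon<1/2$ put $\bar\epsilon=\frac1{2\epsilon}-1$ and, with $T=\sum_{j\le k}|x_j|$,
\[
C=\E\int_{\R^k}T\exp\Bigl(4kp^2\varrho^2(D^2+\Xi)(1+4\bar\epsilon^2)T^2+\sum_{j\le k}f_j(x_j)\Bigr)\ud\mu^{\otimes k}.
\]
Then the following hold for every $N>k$.
\begin{enumerate}
\item With $\mathbb G_j=\mathbb P_{j,\theta}$ at $\theta=\bm A_j\cdot\langle\bm w\rangle^-$,
\begin{equation}\label{eq:G}
\E\sup_{B\subseteq\R^k}\Bigl(G_N^{(k)}[B]-\Bigl(\bigotimes_{j\le k}\mathbb G_j\Bigr)[B]\Bigr)^{2p}\le K\Bigl(R_0(N,p)+\frac CN\Bigr).
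\end{equation}
\item Let $\bm u=\langle\bm w\rangle^-/\norm{\langle\bm w\rangle^-}$, or the first basis vector if $\langle\bm w\rangle^-=0$, and set $z_j=\sqrt M\,\bm A_j\cdot\bm u$. Then $z_1,\dots,z_k$ are independent standard Gaussians, independent of $(\bm A^-,\bm h)$. With $\mathbb H_j=\mathbb P_{j,\theta}$ at $\theta=\sqrt\Upsilon z_j$,
\begin{equation}\label{eq:H}
\E\sup_{B\subseteq\R^k}\Bigl(G_N^{(k)}[B]-\Bigl(\bigotimes_{j\le k}\mathbb H_j\Bigr)[B]\Bigr)^{2p}\le K\Bigl(R_0(N,p)+\frac{C}{\max(\sqrt N,\Upsilon N)}\Bigr).
\end{equation}
\end{enumerate}
If $-H_N$ is only setwise $R_0(N,p)$-decomposable, both bounds hold with the supremum outside the expectation. If in addition $\mu$ has finite support, they hold as written.
\end{theorem}

\begin{remark}
We compare this with \cite{WT22} Theorem 2.1.
\begin{itemize}
\item Hypotheses (H1)--(H4) and the constant $C$ are the same, and the rates are better for every $\epsilon$. Exchangeability of the sites and the condition $N\ge\exp(\sqrt{16k}/\epsilon)$ are not needed.
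\item The definition of decomposability in \cite{WT22} is the setwise one. The proof there applies it to a set $B^*$ that depends on the disorder, so it implicitly requires a bound such as \eqref{eq:R0}. Section \ref{sec:setwise} shows that the setwise condition is not enough for \eqref{eq:G}.
\item In \cite{WT22} the $z_j$ are independent of all the disorder. This is immaterial if $\Upsilon=0$, but otherwise the bound can fail (Section \ref{sec:indep}). Our choice changes only the coupling with $G_N$. The joint law of $(\bm A^-,\bm h,\mathbb H_1,\dots,\mathbb H_k)$ is the same as in \cite{WT22}.
\end{itemize}
\end{remark}

\section{Sherrington-Kirkpatrick model}\label{sec:SK}

\subsection{Decomposing the SK Hamiltonian}

Let $\mu$ be a probability measure on $[-1,1]$, let $(g_{ij})_{i<j}$ be independent standard Gaussians, and let
\[
-H_N(\bm x)=\frac\beta{\sqrt N}\sum_{i<j\le N}g_{ij}x_ix_j+h\sum_{i\le N}x_i.
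\]
Define $-H_{N,0}$ by deleting the terms with $i<j\le k$. It has the form \eqref{eq:decomp} with
\[
M=N-k,\quad\bm w=\bm y,\quad\bm A_j=M^{-1/2}(g_{ji})_{i>k},\quad f_j(x)=hx,\quad\varrho=\beta^-:=\beta\sqrt{M/N},
\]
and $-H^-_{N-k}$ is the SK Hamiltonian on $M$ spins at inverse temperature $\beta^-$. Condition \eqref{eq:R0} is easy to verify, for classical and soft spins alike.

\begin{lemma}\label{lem:SK}
Condition \eqref{eq:R0} holds with $R_0(N,p)=KN^{-p}$.
\end{lemma}

\begin{proof}
We have $|H_N-H_{N,0}|\le\omega:=\beta N^{-1/2}\sum_{i<j\le k}|g_{ij}|$, and hence $\ud G_N/\ud G_{N,0}\ge e^{-2\omega}$. Therefore $\norm{G_N-G_{N,0}}_{\mathrm{TV}}\le1-e^{-2\omega}\le2\omega$, and $\E\omega^{2p}\le KN^{-p}$.
\end{proof}

\subsection{Local independence for classical SK}

Now let $\mu$ be uniform on $\{\pm1\}$. We use Talagrand's overlap bound (\cite{Tal10} Theorem 1.4.1). Applied to the $M$-spin system, it states that for $\beta<1/2$,
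\[
\E\cav{(M^{-1}\bm y^1\cdot\bm y^2-q^-)^2}\le K(\beta)/M,
\]
where $q^-$ solves $q^-=\E\tanh^2(\beta^-\sqrt{q^-}z+h)$ with $z$ standard Gaussian.

\begin{corollary}\label{cor:SK}
For the classical SK model with $0<\beta<1/2$ and $h\ne0$, the left sides of \eqref{eq:G} and \eqref{eq:H} are at most $K/N$.
\end{corollary}

\begin{proof}
Take $\Xi=D=1$ and $\Upsilon=q^-<1$. Then (H1), (H3) and (H4) hold, (H2) follows from $\cosh\ge1$, and $C$ is bounded in $N$. Restricting to the event that $z$ has the sign of $h$ gives $q^-\ge\frac12\tanh^2h$. Now apply Theorem \ref{thm:main} and Lemma \ref{lem:SK}.
\end{proof}

\section{Necessity of the two amendments}\label{sec:necessity}

In both examples $p=1$, and the sites are exchangeable under $\E G_N$.

\subsection{The Gaussian fields must be coupled to the disorder}\label{sec:indep}

In the setting of Corollary \ref{cor:SK}, suppose that $z_1$ were independent of the disorder. Then
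\[
\mathbb H_1[\{1\}]=\tfrac12\bigl(1+\tanh(sz_1+h)\bigr),\qquad s=\beta^-\sqrt{q^-},
\]
would be independent of $G_N$, and so
\[
\E\bigl(G_N[x_1=1]-\mathbb H_1[\{1\}]\bigr)^2\ge\tfrac14\operatorname{Var}\tanh(sz_1+h).
\]
The right side is continuous and positive in $s>0$. As $N$ varies, $s$ stays in a compact subset of $(0,\infty)$, because $\frac12\tanh^2h\le q^-\le1$. The left side of \eqref{eq:H} would thus be bounded away from zero, although $R_0\to0$ and $C$ is bounded.

\subsection{Setwise decomposability is not enough}\label{sec:setwise}

Let $\mu$ be the uniform probability on $[-1,1]$. In \eqref{eq:decomp} take $H^-_{N-k}=0$, $f_j=0$, $\bm w=\bm y$ and $\varrho=1/N$. Then (H1)--(H4) hold with $\Xi=1/3$, $\Upsilon=0$ and $D=1$, where (H2) is Jensen's inequality. The constant $C$ is bounded, and $\mathbb G_j(\ud x)\propto e^{x^2/(6N^2)}\mu(\ud x)$ tends to $\mu$ in total variation. Since $|H_{N,0}|\le N^{-1/2}\sum_j\norm{\bm A_j}$, the argument of Lemma \ref{lem:SK} gives $\E\norm{G^{(k)}_{N,0}-\mu^{\otimes k}}_{\mathrm{TV}}^2\le K/N$.

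Add to the disorder an independent variable $J$, uniform on $\{1,\dots,N\}$, and set
\[
-H_N(\bm x)=\sum_{i\le N}\log\bigl(1+\tfrac12\cos(\pi Jx_i)\bigr).
\]
The functions $\phi_n=\prod_{j\le k}(1+\frac12\cos(\pi nx_j))-1$, $n\ge1$, are orthogonal in $L^2(\mu^{\otimes k})$, with squared norm $(9/8)^k-1$. For every fixed $B$, Bessel's inequality gives
\[
\E\bigl(G_N^{(k)}[B]-\mu^{\otimes k}[B]\bigr)^2=\frac1N\sum_{n\le N}\Bigl(\int_B\phi_n\,\ud\mu^{\otimes k}\Bigr)^2\le\frac{(9/8)^k}N.
\]
Hence $-H_N$ is setwise $(K/N)$-decomposable. However,
\[
\TV{G_N^{(1)}-\mu}=\frac14\int|\cos(\pi Jx)|\,\mu(\ud x)=\frac1{2\pi},
\]
so the left side of \eqref{eq:G} does not tend to zero.

\appendix

\section{Proofs for Section \ref{sec:general}}\label{app:proof}

Set
\[
\bm W=\bm w/\sqrt M,\quad\bm m=\langle\bm W\rangle^-,\quad\bm g_j=\sqrt M\bm A_j,\quad\Delta=\Xi-\Upsilon,\quad\Lambda=D^2+\Xi,\quad\delta^2=K_1/M.
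\]
The $\bm g_j$ are standard Gaussian vectors, and $\norm{\bm W},\norm{\bm m}\le\sqrt\Lambda$ by (H3). Let $\lambda$ be the measure $\exp(\sum_jf_j(x_j))\,\ud\mu^{\otimes k}$ on $\R^k$, which depends on the disorder only through $\bm h$. Define
\[
S=\Lambda\varrho^2\sum_{j\le k}x_j^2,\qquad C_*=\E\int Se^{5S}\,\ud\lambda.
\]
Both parts of the theorem follow from one estimate.

\begin{proposition}\label{prop:key}
Assume (H1)--(H3). Let $\bm v\in\R^M$ be a function of $\bm A^-$ with $\norm{\bm v}\le\sqrt\Lambda$, and let $\eta^2=\Lambda\,\E\norm{\bm v-\bm m}^2$. Then $\mathbb Q=\bigotimes_{j\le k}\mathbb P_{j,\,\bm g_j\cdot\bm v}$ satisfies
\[
\E\,\TV{G_{N,0}^{(k)}-\mathbb Q}^2\le32\,C_*\,\frac{\delta^2+\eta^2}{\Lambda^2}.
\]
\end{proposition}

\begin{proof}
For $(x_1,\dots,x_k)\in\R^k$ put $t=\frac12\varrho^2\sum_jx_j^2$, $\bm\gamma=\varrho\sum_jx_j\bm g_j$, and
\[
U=\cav{e^{\bm\gamma\cdot\bm W}},\qquad V=e^{\bm\gamma\cdot\bm v+t\Delta}.
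\]
With respect to $\lambda$, the measures $G^{(k)}_{N,0}$ and $\mathbb Q$ have densities $U/Z_U$ and $V/Z_V$, where $Z_U=\int U\ud\lambda$ and $Z_V=\int V\ud\lambda$. Since the $\bm g_j\cdot\bm v$ are independent of $\bm h$, (H2) gives $Z_V\ge1$ almost surely.

\emph{Step 1: the chi-square bound.} By the triangle inequality,
\[
\TV{G^{(k)}_{N,0}-\mathbb Q}=\frac12\int\Bigl|\frac U{Z_U}-\frac V{Z_V}\Bigr|\ud\lambda
\le\frac{|Z_U-Z_V|+\int|U-V|\,\ud\lambda}{2Z_V}\le\frac1{Z_V}\int|U-V|\,\ud\lambda.
\]
Cauchy-Schwarz and $Z_V\ge1$ then give
\begin{equation}\label{eq:chi}
\TV{G^{(k)}_{N,0}-\mathbb Q}^2\le\int\frac{(U-V)^2}V\,\ud\lambda.
\end{equation}

\emph{Step 2: the Gaussian average.} Fix $x_1,\dots,x_k$, and let $\E_g$ average over the $\bm g_j$ only. These are independent of $\langle\cdot\rangle^-$ and $\bm v$, and $\E_ge^{\bm\gamma\cdot\bm r}=e^{t\norm{\bm r}^2}$ for fixed $\bm r\in\R^M$. Writing $U^2$ with two replicas, we obtain
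\begin{equation}\label{eq:exact}
\E_g\frac{(U-V)^2}V=\E_g\Bigl[\frac{U^2}V-2U+V\Bigr]=\cav{e^{ta}-2e^{tb}+e^{tc}},
\end{equation}
where
\[
a=\norm{\bm W^1+\bm W^2-\bm v}^2-\Delta,\qquad b=\norm{\bm W^1}^2,\qquad c=\norm{\bm v}^2+\Delta.
\]
Expanding the square in $a$ shows that $\langle a-2b+c\rangle^-=2\norm{\bm v-\bm m}^2$. Each of $a,b,c,\Xi$ is at most $9\Lambda$, and for $y\le9\Lambda$ Taylor's formula gives
\[
0\le e^{ty}-e^{t\Xi}-te^{t\Xi}(y-\Xi)\le\tfrac12t^2e^{9\Lambda t}(y-\Xi)^2.
\]
Use the upper bound for $a$ and $c$, and the lower bound for $b$. Then \eqref{eq:exact} yields
\begin{equation}\label{eq:taylor}
\E_g\frac{(U-V)^2}V\le e^{9\Lambda t}\Bigl(2t\norm{\bm v-\bm m}^2+\tfrac12t^2\cav{(a-\Xi)^2+(c-\Xi)^2}\Bigr).
\end{equation}

\emph{Step 3: concentration.} Let $\norm{X}_2=(\E\langle X^2\rangle^-)^{1/2}$. Suppose first that $\bm v=\bm m$. Then $c-\Xi=\norm{\bm m}^2-\Upsilon$, and
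\[
a-\Xi=\sum_{\ell=1,2}\Bigl[(\norm{\bm W^\ell}^2-\Xi)-2(\bm W^\ell\cdot\bm m-\Upsilon)\Bigr]+2(\bm W^1\cdot\bm W^2-\Upsilon)+(\norm{\bm m}^2-\Upsilon).
\]
The quantities $\bm W^\ell\cdot\bm m$ and $\norm{\bm m}^2$ are averages of $\bm W^1\cdot\bm W^2$ over one or both replicas. By (H1) and Jensen's inequality, every expression in round brackets therefore has $\norm{\cdot}_2\le\delta$. Thus $\norm{a-\Xi}_2\le9\delta$ and $\norm{c-\Xi}_2\le\delta$.

Since $\bigl|\norm{\bm r}^2-\norm{\bm r'}^2\bigr|\le(\norm{\bm r}+\norm{\bm r'})\norm{\bm r-\bm r'}$, replacing $\bm m$ by a general $\bm v$ changes $a$ by at most $6\sqrt\Lambda\norm{\bm v-\bm m}$, and $c$ by at most $2\sqrt\Lambda\norm{\bm v-\bm m}$. Hence in general
\[
\norm{a-\Xi}_2^2+\norm{c-\Xi}_2^2\le(9\delta+6\eta)^2+(\delta+2\eta)^2\le122(\delta^2+\eta^2).
\]
Take expectations in \eqref{eq:taylor} and recall that $S=2\Lambda t$. This gives
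\[
\E\frac{(U-V)^2}V\le(S+16S^2)e^{9S/2}\,\frac{\delta^2+\eta^2}{\Lambda^2}\le32\,Se^{5S}\,\frac{\delta^2+\eta^2}{\Lambda^2}.
\]
As $\lambda$ is independent of $(U,V)$, the proposition follows from \eqref{eq:chi} and Tonelli's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $C<\infty$. We first check that $C_*\le KC$. Let $\kappa=\varrho\sqrt\Lambda$, and define a finite measure $\nu$ on $\R^k$ by $\nu[\phi]=\E\int\phi\,T\,\ud\lambda$. Since $k\ge2$, we have $C\ge\nu[e^{8\kappa^2T^2}]$. From $S\le\kappa^2T^2$ and $y\le e^{y^2}$ we get
\[
C_*\le\kappa\,\nu[e^{6\kappa^2T^2}]\le\kappa C.
\]
This suffices if $\kappa$ is bounded in $N$, or if $\nu=0$. Otherwise, Chebyshev's inequality for two increasing functions of $T$ gives
\[
\nu[\kappa T]\,\nu[e^{6\kappa^2T^2}]\le\nu[1]\,\nu[\kappa Te^{6\kappa^2T^2}]\le\nu[1]\,C.
\]
So $C_*\le C\,\nu[1]/\nu[T]$, and $\nu$ does not depend on $N$.

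Next note that $\delta^2\le K_0K_1/N$ by (H4), and that $\Lambda\ge\max(D^2,\Upsilon)$. For part 1, apply Proposition \ref{prop:key} with $\bm v=\bm m$. Then $\mathbb Q=\bigotimes_j\mathbb G_j$ and $\eta=0$, so
\[
\E\,\TV{G^{(k)}_{N,0}-\mathbb Q}^2\le KC/N.
\]

For part 2, condition on $(\bm A^-,\bm h)$. The unit vector $\bm u$ is then fixed, so the $z_j=\bm g_j\cdot\bm u$ are independent standard Gaussians. This proves the claim about their law. Take $\bm v=\sqrt\Upsilon\bm u$, so that $\mathbb Q=\bigotimes_j\mathbb H_j$. Since $\bm m=\norm{\bm m}\bm u$,
\begin{equation}\label{eq:eta}
\norm{\bm v-\bm m}^2=\bigl(\norm{\bm m}-\sqrt\Upsilon\bigr)^2\le\min\Bigl(\bigl|\norm{\bm m}^2-\Upsilon\bigr|,\ \frac{(\norm{\bm m}^2-\Upsilon)^2}\Upsilon\Bigr),
\end{equation}
where the second entry is omitted if $\Upsilon=0$. Step 3 showed that $\E(\norm{\bm m}^2-\Upsilon)^2\le\delta^2$. Hence $\eta^2\le\Lambda\min(\delta,\delta^2/\Upsilon)$, and Proposition \ref{prop:key} gives
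\[
\E\,\TV{G^{(k)}_{N,0}-\mathbb Q}^2\le KC/\max(\sqrt N,\Upsilon N).
\]

Finally, total variation distances are at most $1$. So in both cases, for every measurable $B$,
\[
\bigl(G_N^{(k)}[B]-\mathbb Q[B]\bigr)^{2p}\le2^{2p-1}\Bigl(\bigl(G_N^{(k)}[B]-G_{N,0}^{(k)}[B]\bigr)^{2p}+\TV{G^{(k)}_{N,0}-\mathbb Q}^2\Bigr).
\]
Taking the supremum over $B$ and then the expectation proves \eqref{eq:G} and \eqref{eq:H}. Taking them in the other order proves the setwise statement. If $\mu$ has finite support, the supremum in \eqref{eq:R0} is at most the sum over the finitely many subsets of $(\operatorname{supp}\mu)^k$, so the setwise condition implies \eqref{eq:R0} with $KR_0$ in place of $R_0$.
\end{proof}

\end{document}
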